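# Sharp Limits of Cross Validation for the Nadaraya–Watson Estimator under Sequential Design

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A twice continuously differentiable regression function of one variable is estimated by the Nadaraya–Watson method, and each design point may depend on the earlier responses. The errors are iid with all moments finite, the kernel is smooth, and the leading bias does not vanish. The conditional sampling densities are bounded, and their average is within $\eta_n$ of a fixed smooth positive density. We show that the central limit theorem for the gap between the cross validation bandwidth and the minimizer of average square error (ASE) holds for all such designs if and only if $\eta_n=o(n^{-3/10})$. Cross validation is asymptotically optimal for all of them if and only if $\eta_n=o(n^{-1/5})$. For $\eta_n$ below a small constant, its worst case excess ASE has exact order $n^{-1}+\min\{n^{-2/5}\eta_n^2,(\eta_n/n)^{2/3}\}$. Optimality can fail even for a two-stage rule that samples more densely where a pilot fit is steep.

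Keywords: Bandwidth selection, Kernel regression, ASE, Sequential design, Lower bound

## 1. Introduction

Let $Y_i=m(X_i)+\epsilon_i$, $i=1,\ldots,n$, be observed one after another. The point $X_i$ is drawn from a density $p_i$ that may depend on everything seen so far, and then an independent error $\epsilon_i$ is added. The Nadaraya–Watson estimator and its ASE are

$$\hat m_h(x)=\frac{\sum_i K(\frac{x-X_i}{h})Y_i}{\sum_i K(\frac{x-X_i}{h})},\qquad d_A(h)=n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2w(X_j),$$

where $w$ is a weight function. The minimizer $\hat h_0$ of $d_A$ is estimated by the minimizer $\hat h$ of

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{j,h}(X_j)]^2w(X_j),$$

in which $\hat m_{j,h}$ is computed without the $j$th observation.

For iid data, Härdle and Marron (1985) proved asymptotic optimality, $d_A(\hat h)/d_A(\hat h_0)\to1$. Härdle, Hall and Marron (1988) found a normal limit for $n^{3/10}(\hat h-\hat h_0)$ with equally spaced design points. Kim (2001) carried that limit theorem over to the Nadaraya–Watson estimator with iid design points. We ask how much further the design can be generalized.

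Several positive results are known under dependence. Optimality holds for mixing data (Härdle and Vieu (1992)) and for a class of recurrent Markov chains (Bandi, Corradi and Wilhelm (2016)). Normal limits were obtained by Xia and Li (2002) for local polynomial fits to weakly dependent data, and by Benhenni, Girard and Louhichi (2020) for a trend with martingale difference errors. These results do not cover an experimenter who uses a pilot fit to place later observations, as in Park *et al.* (2019). Such feedback is known to bias sample means and risk estimates (Nie *et al.* (2018), Farquhar, Gal and Rainforth (2021)), but we know of no result on how much of it the bandwidth theory tolerates.

In this paper we find the exact amount, both for the limit theorem and for optimality, together with the worst case order of the excess ASE. The difficulty is that deleting $Y_j$ does not delete its influence on the later design points. Those points determine the bias of $\hat m_{j,h}(X_j)$, which can therefore be correlated with $\epsilon_j$.

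## 2. Asymptotic results

Let $\mathcal F_i$ be the history after $i$ observations, so that $p_i$ is the conditional density of $X_i$ given $\mathcal F_{i-1}$. The sampling rule may depend on $n$. All bandwidths are minimizers over $H_n=[n^{-1+\delta},n^{-\delta}]$, where $0<\delta<1/10$ is fixed. We write "whp" for "with probability tending to one", and $\mu_2=\int u^2K$.

The following assumptions are in force throughout.

(a) The errors have a common law with mean 0, variance $\sigma^2>0$ and all moments finite, and $\epsilon_i$ is independent of $(\mathcal F_{i-1},X_i)$.

(b) $K$ is a symmetric probability density supported in $[-1,1]$, and $K''$ is Hölder continuous on the line.

(c) $m\in C^2[0,1]$, $w\ge0$, and $\sqrt w$ is $C^1$ with compact support in $(0,1)$.

(d) $f$ is a bounded probability density, positive and $C^1$ on $[0,1]$, and $B=\int\beta^2fw>0$, where $\beta=\mu_2(m''/2+m'f'/f)$.

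Fix $\Lambda\ge1+\sup f$. A design belongs to $\mathcal D(\eta_n)$ if $p_i\le\Lambda$ for all $i$ and

$$\sup_{0\le x\le1}\Big|n^{-1}\sum_{i=1}^np_i(x)-f(x)\Big|\le\eta_n\quad\text{whp}.$$

No mixing or stationarity is required, and iid sampling from $f$ belongs to $\mathcal D(0)$. A *two-stage* design draws $n_1=\lfloor n/2\rfloor$ iid points and then draws the rest from one density computed from the first stage.

With $V=\sigma^2\int K^2\int w$, the function $d_m(h)=V/(nh)+Bh^4$ is minimized at $h_m=c_0n^{-1/5}$, where $c_0=(V/4B)^{1/5}$. Put

$$\tau^2=(10Bc_0^4)^{-2}\Big\{2c_0^{-1}\sigma^4\int(K+uK')^2\int w^2+4c_0^4\sigma^2\int\beta^2w^2f\Big\}.$$

**Theorem 1.** *Let $\eta_n=o(n^{-1/5})$. For every design in $\mathcal D(\eta_n)$,*

$$\log(\hat h/\hat h_0)=n^{-1/10}Z_n+n^{1/5}\eta_nT_n,\tag{2.1}$$

*where $Z_n\to N(0,\tau^2)$ in distribution and $|T_n|\le C$ whp. For some two-stage design in $\mathcal D(\eta_n)$, $T_n\ge c>0$ whp. Moreover, for an arbitrary sequence $\eta_n\ge0$,*

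$$n^{3/10}(\hat h-\hat h_0)\to N(0,c_0^2\tau^2)\tag{2.2}$$

*holds for every design in $\mathcal D(\eta_n)$ if and only if $\eta_n=o(n^{-3/10})$.*

For iid sampling, (2.2) is Theorem 1 of Kim (2001). Our constants agree with his for uniform $f$. They differ otherwise, in particular through the term $m'f'/f$. The next theorem measures what is lost beyond the threshold.

**Theorem 2.** *There is $\eta_0>0$ such that the following hold whenever $0\le\eta_n\le\eta_0$, with*

$$r_n=n^{-1}+\min\{n^{-2/5}\eta_n^2,\ (\eta_n/n)^{2/3}\}.$$

*(i) For every design in $\mathcal D(\eta_n)$, $d_A(\hat h)-d_A(\hat h_0)=O_p(r_n)$.*

*(ii) For every $\alpha>0$ there are $c>0$ and a two-stage design in $\mathcal D(\eta_n)$ with*
$$\liminf_nP\{d_A(\hat h)-d_A(\hat h_0)\ge cr_n\}\ge1-\alpha.$$

*(iii) If $n^{1/5}\eta_n\to\infty$, some two-stage design in $\mathcal D(\eta_n)$ has $d_A(\hat h)\ge c(\eta_n/n)^{2/3}$ and $d_A(\hat h_0)\le Cn^{-4/5}$ whp.*

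*(iv) $d_A(\hat h)/d_A(\hat h_0)\to1$ in probability for every design in $\mathcal D(\eta_n)$ if and only if $\eta_n=o(n^{-1/5})$.*

Thus one revision of the sampling density, by an arbitrarily small fixed amount, can make cross validation worse than the best bandwidth by a factor of order $n^{2/15}$. The lower bounds hold for every error law, kernel, regression function and $f$ satisfying (a)–(d).

The extremal designs use the residuals $Y_i-m(X_i)$, so they are tailored to $m$. The following design uses no knowledge of $m$. The first stage is uniform on $[0,1]$. Let $\hat s(x)$ be the least squares slope of the first stage observations within distance $\ell=\lambda n^{-1/5}$ of $x$. The second stage density on $[0,1]$ is proportional to $1+w\Psi(\hat s^2)$, where $\Psi\ge0$ is bounded and $C^2$, with $\Psi'>0$. The limiting average density is

$$f=\frac12+\frac{1+w\Psi(m'^2)}{2Z},\qquad Z=1+\int w\Psi(m'^2).\tag{2.3}$$

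**Theorem 3.** *Suppose (d) holds for the density (2.3). There are $c,C>0$ such that, for every sufficiently large fixed $\lambda$, this design satisfies whp*

$$-C\lambda^{-3}\le\log(\hat h/\hat h_0)\le-c\lambda^{-3},\qquad d_A(\hat h)\ge(1+c\lambda^{-6})\,d_A(\hat h_0).$$

For smoother $m$, another selector avoids these losses. Let $\tilde m$ be the local cubic estimator with kernel $K$ and bandwidth $h_1=n^{-0.13}$, and let $\tilde h$ minimize

$$\tilde d(h)=n^{-1}\sum_j[\hat m_h(X_j)-\tilde m(X_j)]^2w(X_j).$$

This use of a higher order pilot is in the spirit of Hall and Johnstone (1992) and Härdle, Hall and Marron (1992).

**Theorem 4.** *Suppose also that $m\in C^4[0,1]$. For every design in $\mathcal D(\eta_0)$,*
$$d_A(\tilde h)^{1/2}\le d_A(\hat h_0)^{1/2}+o_p(n^{-2/5}).$$
*For every design in $\mathcal D(\eta_n)$ with $\eta_n=o(n^{-1/5})$, and for the design of Theorem 3,*
$$\tilde h/\hat h_0-1=O_p(n^{-1/10}),\qquad d_A(\tilde h)-d_A(\hat h_0)=O_p(n^{-1}).$$

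## 3. Proofs

As in Härdle *et al.* (1988) and Kim (2001), we compare the equations $CV'(\hat h)=0$ and $d_A'(\hat h_0)=0$. Conditioning on the design is no longer possible, so we use bounds that hold for all integrands at once.

Take $\eta_0\le\frac12\min(1,\inf_{[0,1]}f)$. The letters $c,C$ denote positive nonrandom constants. Bounds on random quantities are asserted whp, uniformly in $h$ over the stated range.

Write $J_h=h^{-1}J(\cdot/h)$ and $\partial=h\,d/dh$, so that $\partial J_h=-(J+uJ')_h$. From now on a prime on a function of $x$ is a derivative in $x$. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the $L^2$ and supremum norms on $[0,1]$. Kernel smooths are measured only on a fixed closed interval $I\subset(0,1)$ whose interior contains the support of $w$. Put

$$|\psi|_s=\|\psi\|+s\|\psi'\|,\qquad v=w/f,\qquad \omega=n^{\delta/10},$$

$$\bar p=n^{-1}\sum p_i=f+g,\quad P_n=n^{-1}\sum\delta_{X_i},\quad M=n^{-1}\sum\epsilon_i\delta_{X_i},\quad N=P_n-\bar p\,dx.$$

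For a measure or density $\mu$, let $R_h\mu(x)=\int K_h(y-x)\{m(y)-m(x)\}\mu(dy)$. Then

$$\Delta_h:=\hat m_h-m=(e_h+a_h+b_h+z_h)/\hat f_h,\tag{3.1}$$

where $\hat f_h=K_h*P_n$, $e_h=K_h*M$, $a_h=R_hf$, $b_h=R_hg$ and $z_h=R_hN$.

The $j$th leave-one-out residual is $\{\epsilon_j-\Delta_h(X_j)\}/(1-\kappa_j)$, with $\kappa_j=K(0)/\{nh\hat f_h(X_j)\}$. Hence $\Gamma(h)=CV(h)-n^{-1}\sum w(X_j)\epsilon_j^2$ satisfies

$$\Gamma(h)=d_A(h)-2\int w\Delta_h\,dM+n^{-1}\sum_jw(X_j)\{\epsilon_j-\Delta_h(X_j)\}^2\{(1-\kappa_j)^{-2}-1\}.\tag{3.2}$$

To pass from second moments to suprema we use

$$\sup_hF(h)^2\le C\int\{F^2+(\partial F)^2\}\,dh/h,\tag{3.3}$$

which holds on intervals whose logarithmic length is bounded below.

**Lemma 1.** *Suppose $p_i\le\Lambda$ for all $i$, and let $\mu$ be $M$ or $N$.*

*(i) Whp, for all $s\le1/\log n$ and all absolutely continuous $\psi$ supported in $(0,1)$,*
$$\Big|\int\psi\,d\mu\Big|\le C(ns)^{-1/2}|\psi|_s.$$
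*Hence $\|J_h*M\|\le C_J(nh)^{-1/2}$ on $H_n$ for each compactly supported $J\in C^1$.*

*(ii) Let $\phi_{x,h}$, for $x\in[0,1]$ and $n^{-1}\le h\le1$, be nonrandom, bounded by $C/h$, and supported within $Ch$ of $x$. Suppose the family has polynomially many members, or is Hölder in $(x,h)$ with a constant polynomial in $n$. Then $|\int\phi_{x,h}\,d\mu|\le\omega(nh)^{-1/2}$ for all members, whp.*

*(iii) For nonrandom $\phi$ and $H$, and any nonrandom set $E_n$ of pairs $i\ne j$,*
$$E\Big(\int\phi\,dM\Big)^2\le\frac Cn\int\phi^2,\qquad E\Big(n^{-2}\sum_{E_n}H(X_i,X_j)\epsilon_i\epsilon_j\Big)^2\le\frac C{n^2}\iint H^2.$$
*For bounded $\phi$, $n^{-1}\sum\phi(X_i)\epsilon_i^2=\sigma^2\int\phi\bar p+o_p(1)$.*

Proof: (i) Let $\hat\mu(k)$ be the Fourier coefficients of $\mu$ on $[0,1]$. Then $(n\hat\mu(k))_{|k|\le R}=\sum D_i$ is a sum of martingale differences with $|D_i|^2\le CR(1+\epsilon_i^2)$. Parseval's identity and $p_i\le\Lambda$ give $E(|\langle y,D_i\rangle|^2\mid\mathcal F_{i-1})\le C|y|^2$. So $\sum_j\langle\sum_{i<j}D_i,D_j\rangle$ has second moment $O(n^2R)$, and its modulus exceeds $nR$ with probability $O(1/R)$.

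Summing over dyadic $R$ shows that whp $\sum_{|k|\le R}|\hat\mu(k)|^2\le CR/n$ for all $R\ge\log n$. It follows that $\sum_k|\hat\mu(k)|^2/(1+s^2k^2)\le C/(ns)$, and the Cauchy–Schwarz inequality gives the first claim. The second follows by duality, since $|J_h(-\,\cdot)*\psi|_h\le C_J\|\psi\|$.

(ii) Rosenthal's martingale inequality (Hall and Heyde (1980), Theorem 2.12) bounds the $r$th absolute moment, for every $r\ge2$, by
$$C_rn^{-r}\{(n/h)^{r/2}+nh^{1-r}\}\le C_r(nh)^{-r/2}.$$
Apply Markov's inequality on a polynomially fine grid.

(iii) The sum over $i<j$ is a martingale in $j$. Its second moment is at most
$$\sigma^2\Lambda\sum_j\int E\Big\{\sum_{i<j,\,(i,j)\in E_n}H(X_i,y)\epsilon_i\Big\}^2dy\le\sigma^4\Lambda^2n^2\iint H^2.$$
The sum over $i>j$ is treated in the same way. The other two claims follow from orthogonality of martingale differences. □

Part (i) is a martingale form of the interpolation bounds used for least squares over smoothness classes (see van de Geer (2000)).

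Suppose from now on that $\|g\|_\infty\le\eta_0$, and put $\zeta=\|g\|_\infty+\omega\{h+(nh)^{-1/2}\}$. Lemma 1, Taylor's formula and Young's inequality give $c\le\hat f_h\le C$ on $I$ and, for $k=0,1$,

$$\|\partial^k(\hat f_h-f)\|_\infty+h\|\partial^k(\hat f_h-f)'\|_\infty\le C\zeta,\tag{3.4}$$

$$\begin{gathered}|e_h|_h+\|\partial e_h\|\le C(nh)^{-1/2},\qquad|\partial e_h|_h\le C\omega(nh)^{-1/2},\\ |\partial^kz_h|_h\le C\omega h(nh)^{-1/2},\qquad|\partial^ka_h|_h\le Ch^2,\qquad|\partial^kb_h|_h\le Ch\|g\|.\end{gathered}\tag{3.5}$$

The bounds (3.5) also hold with supremum norms throughout, with an extra factor $\omega$ in the first. Further, $\|\partial^2b_h\|\le Ch\|g\|$, and $\partial^ka_h=2^kh^2\{f\beta+o(1)\}$ uniformly for $k\le2$. Define

$$A(h)=\int v(e_h+a_h+b_h)^2,\qquad\psi_h=w(a_h+b_h)/\hat f_h,$$
$$U(h)=n^{-2}\sum_{i\ne j}v(X_j)K_h(X_i-X_j)\epsilon_i\epsilon_j.$$

**Lemma 2.** *On $H_n$, with $F(h)$ equal to either $\|\sqrt w\Delta_h\|^2$ or $A(h)$,*

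$$cF(h)-o\{(nh)^{-1}\}\le d_A(h)\le CF(h)+o\{(nh)^{-1}\},\tag{3.6}$$

$$\int ve_h^2\ge c/(nh),\qquad U(h)=o_p\{(nh)^{-1}\},\tag{3.7}$$

$$\Gamma(h)=d_A(h)-2U(h)-2\int\psi_h\,dM+O\{\zeta/(nh)\}.\tag{3.8}$$

Proof: Divide $[0,1]$ into equal bins of length $s\asymp n^{-1+\delta/2}$. By Lemma 1(ii), each has $P_n$-mass between $cs$ and $Cs$. Within a bin, the squared oscillation of a function $\phi$ is at most $s$ times the integral of $\phi'^2$ over the bin. So $\int\phi^2dP_n$ and $\|\phi\|^2$ are comparable up to $Cs^2\|\phi'\|^2$. For $\phi=\sqrt w\Delta_h$ this error is $O[s^2\{1+(nh^3)^{-1}\}]=o\{(nh)^{-1}\}$. Since also $\|z_h\|^2=o\{(nh)^{-1}\}$, (3.6) follows.

Next let $F$ be $nhU(h)$, or $nh$ times the off-diagonal part of $\int ve_h^2$. Lemma 1(iii) gives $E\{F^2+(\partial F)^2\}\le Ch$, so $\sup|F|\to0$ in probability by (3.3). The diagonal part of $nh\int ve_h^2$ is $\sigma^2\int K^2\int v\bar p+o_p(1)$, uniformly in $h$. This proves (3.7).

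By (3.4), (3.5) and Lemma 1(i),
$$\int w\Delta_h\,dM=\int ve_h\,dM+\int\psi_h\,dM+O\{\zeta/(nh)\}.$$
Since $\|\Delta_h\|_\infty\le C\zeta$, the last term of (3.2) is $2K(0)n^{-2}h^{-1}\sum v(X_j)\epsilon_j^2+O\{\zeta/(nh)\}$. Its leading part cancels the diagonal of $-2\int ve_h\,dM$, which proves (3.8). □

**Lemma 3.** *Let $\eta_0$ be small enough, and suppose $\|g\|\le\eta$ with $n^{-1/5}\le\eta\le1$. Put*
$$h_\eta=(n\eta^2)^{-1/3},\qquad\rho=(nh_\eta)^{-1}=\eta^2h_\eta^2=(\eta/n)^{2/3}.$$
*There are constants $C_1,c_2,C_2$ such that $\Gamma$ and $d_A$ are at most $C_1\rho$ at $h_\eta$ and exceed $2C_1\rho$ outside $[c_2h_\eta,C_2\eta]$. Moreover $d_A(\hat h)\le C\rho$.*

Proof: Let $S=\|\sqrt w(a_h+b_h)\|$. Since $B>0$,
$$ch^2-Ch\eta\le S\le Ch(h+\eta),\qquad\|\psi_h\|\le CS,\qquad\|\psi_h'\|\le C(h+\eta).$$
Lemma 2 gives
$$\max\{c/(nh)-CS^2,\ cS^2-C/(nh)\}\le d_A(h)\le C\{S^2+1/(nh)\}.$$
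We combine these bounds with (3.8) and Lemma 1(i), at first with $s=h$. The assertion at $h_\eta$ is then immediate.

If $h\le c_2h_\eta$, then $S+|\psi_h|_h\le Ch\eta\le Cc_2^{3/2}(nh)^{-1/2}$. For small $c_2$ and $\eta_0$, both criteria are at least $c/(nh)\ge c\rho/c_2$.

If $h\ge C_2\eta$ with $C_2$ large, then $S\ge ch^2$, $|\psi_h|_h\le Ch^2$ and $(nh)^{-1}\le C_2^{-5}h^4$. Both criteria are at least $ch^4\ge cC_2^4\rho$.

Between these ranges take $s=h_\eta$ in Lemma 1(i). This gives $|\int\psi_h\,dM|\le C\sqrt\rho(S+\sqrt\rho)$, and so $\Gamma\ge d_A-C\sqrt{\rho d_A}-C\rho$. Since $\Gamma(\hat h)\le C_1\rho$, the last claim follows. □

Let $W=[c_2n^{-1/5},C_2n^{-1/5}]$, where we may assume $c_2<c_0<C_2$. Define

$$\Xi(h)=\partial U(h)+\int v\,\partial a_h\,dM,\qquad\Phi(h)=\int v\,\partial b_h\,dM.$$

The term $\Xi$ is the classical one. The feedback enters through $\Phi$.

**Lemma 4.** *Suppose $\|g\|_\infty\le n^{-1/6}$ and $\|g\|\le\eta\le n^{-1/5}$. Then $\hat h,\hat h_0\in W$ whp, and on $W$ we have $|\Phi|\le Cn^{-3/5}\eta$ and*

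$$\partial(CV-d_A)=-2\Xi-2\Phi+o_p(n^{-9/10}),\qquad\partial d_A=\partial A+o_p(n^{-9/10}),\tag{3.9}$$

$$|\partial^k(A-d_m)|\le\{Cn^{1/5}\eta+o_p(1)\}n^{-4/5},\qquad k=0,1,2.\tag{3.10}$$

*There is $\eta_1>0$ such that, if $\eta\le\eta_1n^{-1/5}$, both $d_A$ and $\partial^2A$ lie between $cn^{-4/5}$ and $Cn^{-4/5}$ on $W$. In that case $D=\log(\hat h/\hat h_0)$ satisfies, for some $\bar h$ between $\hat h$ and $\hat h_0$,*

$$D=2\{\Xi(\hat h)+\Phi(\hat h)\}/\partial^2A(\bar h)+o_p(n^{-1/10}),\tag{3.11}$$

$$cn^{-4/5}D^2-o_p(n^{-1})\le d_A(\hat h)-d_A(\hat h_0)\le Cn^{-4/5}D^2+o_p(n^{-1}).\tag{3.12}$$

Proof: Lemma 3 with $\eta=n^{-1/5}$ locates the minimizers. Lemma 1(i) and (3.5) bound $\Phi$.

On $W$ we have $\zeta\le Cn^{-1/6}$. Differentiate (3.2) and repeat the proof of (3.8), using the case $k=1$ of (3.4) and (3.5), and this time replace $\hat f_h$ by $f$ in $\psi_h$ too. Each replacement of $\hat f_h$, the omission of $z_h$, and the remainder in the last term of (3.2) cost $O(\omega\zeta n^{-4/5})=o(n^{-9/10})$. This is the first part of (3.9).

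Next, $\partial d_A=2\int w\Delta_h\,\partial\Delta_h\,dP_n$. The functions $\Delta_h$ and $\partial\Delta_h$, and $h$ times their $x$-derivatives, are uniformly $O(n^{-1/3})$. By Lemma 1(i), the integral against $N$ is $O(n^{-16/15})$. In the integral against $\bar p$, replacing $\bar p$ and $\hat f_h$ by $f$ and omitting $z_h$ costs $O(\zeta n^{-4/5})$. This completes (3.9).

For fixed $h/h_m$ and $i,j\le2$, Lemma 1(iii) gives
$$\int v\,\partial^ie_h\,\partial^je_h=\frac{\sigma^2}n\int w\int\partial^iK_h\,\partial^jK_h+o_p(n^{-4/5}),\qquad\int v\,\partial^ie_h\,\partial^ja_h=o_p(n^{-4/5}).$$
Let $\theta$ be the Hölder exponent of $K''$. Rosenthal's inequality bounds the $r$th moment of $n^{2/5}\|\partial^je_h-\partial^je_{h'}\|$ by $C_r|\log(h/h')|^{\theta r}$. By Kolmogorov's criterion, the two expansions therefore hold uniformly on $W$. With the expansion of $\partial^ka_h$ they account for $\partial^kd_m$. The terms containing $b_h$ are at most $Cn^{-2/5}h\eta$, which proves (3.10).

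The two-sided bounds follow from (3.10) and (3.6). Since $\partial CV(\hat h)=0=\partial d_A(\hat h_0)$, (3.9) and the mean value theorem give (3.11). Finally, integrate
$$\partial d_A(h)=\partial A(h)-\partial A(\hat h_0)+o_p(n^{-9/10})$$
with respect to $\log h$ to obtain (3.12). □

**Lemma 5.** *Suppose $\|g\|_\infty\le n^{-1/6}$. Then $E\sup_W\Xi^2\le Cn^{-9/5}$. If $h/h_m\to1$ in probability, where $h$ may be random, then*
$$n^{9/10}\Xi(h)\to N\{0,(10Bc_0^4\tau)^2\}.$$

Proof: By Lemma 1(iii), $E\{\Xi^2+(\partial\Xi)^2\}\le Cn^{-9/5}$ on $W$. This gives the first claim, and also
$$|\Xi(h)-\Xi(h_m)|\le|\log(h/h_m)|^{1/2}O_p(n^{-9/10}).$$
So we may take $h=h_m$.

Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal bins $B_k$. Let $N_k$ be the number of points in $B_k$ and $S_k$ the sum of their errors. Replace $v(y)\partial K_h(x-y)$ and $v\,\partial a_h$ by their values $H_{kl}$ and $L_k$ at bin midpoints, and set $H_{kk}=0$. The $L^2$ errors are $o(h^{-1/2})$ and $o(h^2)$. Lemma 1(iii) then gives

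$$\Xi(h)=n^{-2}\sum H_{kl}S_kS_l+n^{-1}\sum L_kS_k+o_p(n^{-9/10}).\tag{3.13}$$

List the errors of each bin in order of arrival, and continue each list with fresh copies. These lists are independent iid sequences, a standard fact in adaptive allocation (Melfi and Page (2000)). To see it, attach bounded positive functions of mean one to finitely many list positions. A bin is chosen before its error is drawn, so the running product is a bounded martingale and its final value has mean one.

By Lemma 1(ii) there are nonrandom integers $\nu_k\sim n\int_{B_k}f$ such that whp $0\le\nu_k-N_k=o(\sqrt n)$, uniformly in $k$. Let $S_k^0$ be the sum of the first $\nu_k$ entries of list $k$. On that event, given the data, the differences $S_k^0-S_k$ are independent and centered, with variance $o(\sqrt n)$. Replacing $S_k$ by $S_k^0$ in (3.13) makes a change whose conditional second moment is $o(1)$ times
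$$n^{-7/2}\sum_l\Big\{\sum_k(H_{kl}+H_{lk})S_k\Big\}^2+n^{-3}\sum H_{kl}^2+n^{-3/2}\sum L_k^2.$$
This expression has expectation $O(n^{-9/5})$ by Lemma 1(iii), so the change is negligible.

The $S_k^0$ are independent, and the resulting form has variance asymptotic to
$$\frac{2\sigma^4}{n^2h}\int(K+uK')^2\int w^2+\frac{4\sigma^2h^4}n\int\beta^2w^2f.$$
Group its terms by the interval of length about $2h$ that contains their leftmost bin. We obtain $O(1/h)$ centered, 1-dependent variables. Each is a multilinear form of degree at most two in independent variables of bounded kurtosis, so it has variance $O(n^{-2})$ and fourth moment $O(n^{-4})$. After multiplication by $n^{9/10}$, the variances have bounded sum and the fourth moments have sum $O(h)$. Under these conditions the central limit theorem for 1-dependent arrays applies (Orey (1958)). □

The last lemma computes the effect of feeding first stage noise into the design. Put $M_1=n^{-1}\sum_{i\le n_1}\epsilon_i\delta_{X_i}$. For $\ell\in H_n$ and a bounded, compactly supported $G$, let

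$$\xi_G=(n\ell)^{1/2}G_\ell*M_1,\qquad Q^t(u)=\int yK_t(y)G(u+y)\,dy.$$

**Lemma 6.** *Let the design have two stages, with $p_i\le\Lambda$ and a first stage density $f_1$ continuous on $[0,1]$. Let $q\in C^1$ vanish outside the support of $w$. Then $\int_I\xi_G^4\le C_G$. For $k=0,1$ and $h=t\ell$, uniformly for $t$ in a compact subset of $(0,\infty)$,*

$$\big|\partial^k\{R_h(q\xi_G)-(n\ell^3)^{1/2}qm'\,(Q^t_\ell*M_1)\}\big|_h\le C_G\ell^2,\tag{3.14}$$

$$\int v\,\partial^kR_h(q\xi_G)\,dM=(\ell/n)^{1/2}\Big\{\frac{\sigma^2}2\,\partial^kQ^t(0)\int vqm'f_1+o_p(1)\Big\}.\tag{3.15}$$

Proof: All moments of $\xi_G(x)$ are bounded. For $x\ne y$, the pair $(\xi_G(x),\xi_G(y))$ converges to two independent normal variables by Lindeberg's theorem. Hence $\int_I\xi_G^4$ has a convergent mean and a vanishing variance, and its limit does not depend on the sequence $\ell$.

In $R_h(q\xi_G)$, replace $\{m(y)-m(x)\}q(y)$ by $(y-x)q(x)m'(x)$. For $|y-x|\le h$ the difference is $O(h^2)$ and its $x$-derivative is $O(h)$. Young's inequality gives (3.14).

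By Lemma 1(i), this error contributes $O\{\ell(\ell/n)^{1/2}\}$ to (3.15). What remains is a quadratic form in the errors, whose diagonal gives the stated term. By Lemma 1(iii) and (3.3), its off-diagonal part is $O_p\{\ell^{1/2}(\ell/n)^{1/2}\}$ uniformly in $t$. □

**The extremal designs.** Let $q=wm'$. Since $B>0$, we have $\int w^2m'^2>0$. Let $[\,\cdot\,]_L$ denote truncation to $[-L,L]$. Draw the first stage from $f$, put

$$g=\gamma\,(K'')_\ell*(q[\xi_G]_L),\tag{3.16}$$

and draw the second stage from $f+ng/(n-n_1)$. We have $\int g=0$ and $\|g\|_\infty\le CL\gamma$. So this is a design in $\mathcal D(\eta)$ whenever $CL\gamma\le\eta\le\eta_0$.

Put $\tilde G=K''*G$. Since $|\xi-[\xi]_L|\le\xi^2/L$, Lemma 6 gives

$$\|g-\gamma q\xi_{\tilde G}\|\le\gamma\{C_G/L+o(1)\}.\tag{3.17}$$

We apply (3.14) and (3.15) with $\tilde G$, and control the remainder (3.17) by the last bound of (3.5) and Lemma 1(i).

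*Small feedback: $\eta\le\eta_1n^{-1/5}$.* Take $\ell=C_2n^{-1/5}$ and $G(u)=(u^3/6)1\{|u|\le2\}$. Then $\tilde G(u)=u$ on $[-1,1]$, so $Q^t(0)=\mu_2t^2$ for all $h=t\ell\in W$. Therefore
$$\Phi(h)\ge\gamma(\ell/n)^{1/2}\Big\{\sigma^2\mu_2t^2\int w^2m'^2-C/L-o_p(1)\Big\}.$$
Fix $L$ large and take $\gamma=\eta/(CL)$. This gives

$$\inf_W\Phi\ge cn^{-3/5}\eta.\tag{3.18}$$

*Large feedback: $C_3^{3/2}n^{-1/5}\le\eta\le\eta_0$*, with $C_3$ chosen below. Take $\ell=C_3h_\eta\le n^{-1/5}$ and $\gamma=(n\ell^3)^{-1/2}=C_3^{-3/2}\eta$. At $t=1$, the function $Q=Q^1$ associated with $\tilde G$ equals $T*G$, where $T=(-uK)*K''$.

We can choose a smooth, compactly supported $G$ with $\int Q^2\le1$ and $Q(0)$ as large as we wish. Otherwise the Riesz theorem would give $\phi\in L^2(\mathbb R)$ with $(T*G)(0)=\int\phi\,(T*G)$ for all such $G$. The Fourier transform of $T$ is a nonzero entire function. The transform of $\phi$ would then equal 1 almost everywhere, which is impossible.

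By (3.14), (3.17) and Lemma 1(iii), $\|b_\ell\|\le(C+C_G/L)(n\ell)^{-1/2}$, with $C$ independent of $G$. For large $L$, (3.6) then gives $d_A(\ell)\le C/(n\ell)$, again with $C$ independent of $G$. Also $|b_\ell|_\ell\le C_G(n\ell)^{-1/2}$, so (3.8) and (3.15) yield
$$n\ell\,\Gamma(\ell)\le C-cQ(0)+C_G/L+C_G\zeta+o_p(1),\qquad\zeta\le CLC_3^{-3/2}+o(1).$$
Choose $G$, then $L$, then $C_3$, so that the right side is below $-1$ and $CL\gamma\le\eta$. Then $\Gamma(\hat h)\le\Gamma(\ell)\le-\rho/C_3$.

The first and last terms of (3.2) are nonnegative, so $\int w\Delta_{\hat h}\,dM\ge\rho/(2C_3)$. By Lemma 3, $c_2h_\eta\le\hat h\le C_2\eta$, whence $\|(w\Delta_{\hat h})'\|\le C\eta$. Lemma 1(i) with $s=\theta h_\eta$ gives
$$\rho/(2C_3)\le C(\rho/\theta)^{1/2}\big(\|w\Delta_{\hat h}\|+\theta\sqrt\rho\big).$$
A small fixed $\theta$ yields $\|w\Delta_{\hat h}\|^2\ge c\rho$.

On the other hand, (3.16) shows that $g=\ell^2F''$ with $\|F\|_\infty\le CL\gamma$. At $h=n^{-1/5}$, two integrations by parts give $\|b_h\|_\infty\le CL\gamma\ell^2/h\le CL(nh)^{-1/2}$. Applying (3.6) at $\hat h$ and at $n^{-1/5}$, we conclude that

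$$d_A(\hat h)\ge c(\eta/n)^{2/3},\qquad d_A(\hat h_0)\le Cn^{-4/5}.\tag{3.19}$$

**Proof of Theorem 1.** By (3.9), (3.10) and Lemma 5, $\partial d_m$ is $o_p(n^{-4/5})$ at both $\hat h$ and $\hat h_0$. Hence both are $h_m\{1+o_p(1)\}$, and $\partial^2A(\bar h)=20Bh_m^4\{1+o_p(1)\}$. Now (3.11), Lemma 5 and the bound on $\Phi$ give (2.1). The bound $T_n\ge c$ follows from (3.18).

If $\eta_n=o(n^{-3/10})$, then (2.1) implies (2.2). Otherwise use the small feedback design with $\eta=\min(\eta_n,n^{-3/10})$. Along a subsequence, $n^{3/10}(\hat h-\hat h_0)\ge c_0Z_n+c+o_p(1)$, which excludes (2.2). □

**Proof of Theorem 2.** By passing to subsequences, we may treat each range of $\eta_n$ separately. Part (i) follows from (3.11), (3.12) and Lemma 5 when $\eta_n\le\eta_1n^{-1/5}$, and from Lemma 3 otherwise. Part (iii) is (3.19).

For (ii), take large constants $C_\alpha$ and $C_4$ and distinguish four ranges.

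1. If $\eta_n\le C_\alpha n^{-3/10}$, use iid sampling, Theorem 1 and (3.12).
2. If $C_\alpha n^{-3/10}<\eta_n\le\eta_1n^{-1/5}$, use the small feedback design. By (3.11), (3.18) and Lemma 5, $D\ge cn^{1/5}\eta_n$ with probability at least $1-\alpha-o(1)$. Then apply (3.12).
3. If $\eta_1n^{-1/5}<\eta_n\le C_4n^{-1/5}$, use the same design with $\eta=\eta_1n^{-1/5}$.
4. If $\eta_n>C_4n^{-1/5}$, use (3.19).

For (iv), Lemma 4 shows that $d_A(\hat h_0)$ has exact order $n^{-4/5}$ when $\eta_n\le\eta_1n^{-1/5}$. Sufficiency follows from (i). Necessity follows from (ii), applied to $\min(\eta_n,\eta_1n^{-1/5})$. □

**Proof of Theorem 3.** Take $\Lambda$ large enough to bound the second stage density. Lemma 1(ii) remains valid for the first stage and the kernels $u^r1\{|u|\le1\}$. Indeed, whp no two first stage points lie within $n^{-3}$ of each other and $\max|\epsilon_i|\le\omega$, so a grid of mesh $n^{-4}$ suffices.

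Let $u_i=(X_i-x)/\ell$. Over the first stage points with $|u_i|\le1$, we have $\sum u_i^2\sim n\ell/3$, while $\sum u_i$, $\sum u_i^3$, $\sum\epsilon_i$ and $\sum u_i\epsilon_i$ are $O\{\omega(n\ell)^{1/2}\}$. Taylor's formula then gives, uniformly on $I$,
$$\hat s-m'=-3(n\ell^3)^{-1/2}\xi_G+o_p(n^{-1/5}),\qquad G(u)=u1\{|u|\le1\}.$$

Put $q=wm'\Psi'(m'^2)/Z$. The variance of $\int q\xi_G$ is $O(\ell)$, so the normalizing constant of the second stage is $Z+o_p(n^{-1/5})$. Linearizing $\Psi$, we obtain uniformly
$$g=-3\lambda^{-3/2}n^{-1/5}q\xi_G+o_p(n^{-1/5}).$$
Thus $\|g\|_\infty\le n^{-1/6}$ and $\|g\|\le C\lambda^{-3/2}n^{-1/5}$, with $C$ independent of $\lambda$.

For large $\lambda$, all of Lemma 4 applies, and $t=h/\ell\le1$ on $W$. Hence $Q^t(0)=\mu_2t^2$, and (3.15) gives
$$\Phi(h)=-\frac{3\sigma^2\mu_2h^2}{n\ell^3}\int vqm'+o_p(n^{-4/5}).$$
The integral is positive, so $-\Phi$ has exact order $\lambda^{-3}n^{-4/5}$ on $W$. The theorem follows from (3.11), (3.12) and Lemma 5. □

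**Proof of Theorem 4.** Let $d=\tilde m-m$. By Lemma 1(ii), the local cubic moment matrix has a bounded inverse whose $x$-derivative is $O(1/h_1)$. Reproduction of cubics bounds the bias part of $d$ by $Ch_1^4$, and its derivative by $Ch_1^3$. With Lemma 1 for the noise part, we get
$$\|d\|_\infty=o_p(n^{-2/5}),\qquad|d|_{h_1}\le C(nh_1)^{-1/2},\qquad\|d'\|=o_p(n^{-3/10}).$$
The triangle inequality gives the first assertion.

In the remaining cases Lemma 4 applies, and Lemma 3 together with the first assertion puts $\tilde h$ in $W$. The replacements used for (3.9) give
$$\partial(\tilde d-d_A)=-2\int wd\,\partial\Delta_h\,dP_n=-2\int wd\,(\partial e_h+\partial b_h+\partial a_h)\,dx+o_p(n^{-9/10}).$$

Since $\int\partial K_h=0$, we have $|\partial K_h*(wd)|_h\le Ch\|(wd)'\|$. By Lemma 1(i), the term in $e_h$ is $o_p(n^{-9/10})$.

Since $\int\partial K_h(y-x)\{m(y)-m(x)\}dx=O(h^2)$, the term in $b_h$ is at most $Ch^2\|g\|(\|d\|+\|d'\|)=o_p(n^{-9/10})$.

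Finally, $\|g\|_\infty\le h_1$, so the moment matrix equals $f(x)$ times a fixed matrix, up to $O(h_1)$. With $K^*$ the equivalent kernel,
$$\|d-f^{-1}K^*_{h_1}*M\|\le C\{h_1^4+(h_1/n)^{1/2}\}=o(n^{-1/2}).$$
By Lemma 1(iii) and (3.3), the term in $a_h$ is therefore $O_p(n^{-9/10})$ uniformly on $W$.

Thus $\partial(\tilde d-d_A)=O_p(n^{-9/10})$ on $W$. The argument for (3.11) and (3.12), with $\tilde h$ in place of $\hat h$, completes the proof. □
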